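\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}
\renewcommand{\labelenumi}{\emph{\roman{enumi})}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\relu}[1]{|#1|_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\begin{document}
\title{A Sharp Rank Threshold for Hull-Initialized ReLU Networks\\ on Data in General Position}
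\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steinwart's hull initialization places the kink of each ReLU neuron at a random convex combination of a few samples. We determine how large a network must be for the Jacobian of its $n$ training outputs to have rank $n$ at this starting point. Assume that a kink is placed on a single sample with a fixed probability $q>0$, that the input dimension is $d=n^{o(1)}$, and that each of the $L$ hidden layers is much wider than $d+\log(nL)$. For worst-case data in general position the threshold is then $(1+o(1))\,n\log n/(qd)$ neurons in total, however they are distributed over the layers. The samples need not be separated, and no data-independent initialization has such a guarantee at any size. For samples that are merely distinct, logarithmic width and depth $n$ suffice. Full rank implies that gradient flow interpolates in the lazy regime. For one hidden layer and a quantitative form of general position we also bound the smallest singular value.
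\end{abstract}

\section{Introduction}

Gradient-based training starts from a random network, and this network decides which functions are within easy reach. In \cite{St19}, Steinwart pointed out that common strategies such as the one of \cite{He15} place the kinks of all ReLU neurons at or near the origin, wherever the data lie. He proposed to place them in the convex hull of the data, reported improvements in large-scale experiments, and asked whether such initializations are better starting points for training. Holzm\"uller and Steinwart \cite{HS22} later proved that zero biases can make gradient descent inconsistent. Here we prove a positive result for the hull strategy, which holds at every depth and comes with a matching lower bound.

To fix the notation, let $\relu t:=\max\{0,t\}$ and let $D=(x_1,\dots,x_n)$ be a data set in $\R^d$ with $n\ge2$. A network with hidden layers of widths $m_1,\dots,m_L$ maps $x_j^0:=x_j$ successively to vectors $x_j^l\in\R^{m_l}$. A neuron $i$ of layer $l$ has the pre-activations
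\[
 z_{ij}:=\ip{a_i}{x_j^{l-1}}+b_i
\]
and contributes the coordinate $\relu{z_{ij}}$ to $x_j^l$. It is \emph{active} at $j$ if $z_{ij}>0$, and its \emph{edge} is the hyperplane on which the pre-activation vanishes. We collect all weights and biases in a vector $\theta$ and write
\[
 G(\theta):=\bigl(\ip w{x_j^L}+c\bigr)_{j=1}^n\qquad\text{and}\qquad M:=m_1+\dots+m_L .
\]
In the \emph{hull initialization}, each hidden neuron draws a weight vector $a_i$, a number $N$, indices $j_1,\dots,j_N$, and convex coefficients $\lambda_1,\dots,\lambda_N$. Its bias is
\begin{equation}\label{hull}
 b_i:=-\ip{a_i}{x_i^\star},\qquad\text{where}\quad x_i^\star:=\sum_{\nu=1}^N\lambda_\nu x_{j_\nu}^{l-1}.
\end{equation}
We call the neuron \emph{pinned} at $j_1$ if $N=1$, and we put $q:=P(N=1)$. In the variant \textbf{hull\,$-5$} of \cite{St19}, $N$ is uniform on $\{1,\dots,5\}$, so that $q=1/5$. In the variant \textbf{hull\,$+5$} we have $N=5$.

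A starting point is good for fitting if every direction in the space of outputs can be realized by a small change of the parameters. Since pinned neurons are not differentiable at their samples, this needs some care. A \emph{backpropagation matrix} at $\theta$ is a Jacobian of $G$ computed by the chain rule, where the derivative $\partial_{ij}$ of $\relu\cdot$ at $z_{ij}$ may be any number in $[0,1]$ if $z_{ij}=0$. Let $\J(\theta)$ be the convex hull of these matrices. We say that $\theta$ has \emph{full rank on $D$} if every $J\in\J(\theta)$ has rank $n$. In other words, the neural tangent kernel $JJ^\top$ is invertible whichever convention is used at the kinks. We address two questions.
\begin{description}
 \item[Q1.] How many neurons does the hull initialization need to have full rank on worst-case data?
 \item[Q2.] Must these neurons form a wide layer, or do narrow layers add up?
\end{description}
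Let $q>0$ be fixed, let $d=n^{o(1)}$, and let all widths be large compared to $d+\log(nL)$. We show that for worst-case data in general position the transition occurs at
\[
 M=(1+o(1))\,\frac{n\log n}{qd},
\]
regardless of the depth. Our upper bound also covers narrower layers. For instance, $n$ layers of width $O(\log n)$ suffice for \emph{any} $n$ distinct samples. Such a network has $O(n\log^2n+d\log n)$ parameters, while $n$ parameters are obviously necessary.

Networks with about $n$ parameters that interpolate $n$ samples are known to exist. For data in general position, Baum \cite{Ba88} and Bubeck et al.~\cite{BELM20} construct shallow networks with $O(n/d)$ neurons by isolating $d$ samples at a time in a thin slab. Deep constructions are given in \cite{YSJ19,Ve20}. The guarantees for \emph{random} initializations that we are aware of need more from the data or from the architecture. For shallow networks of nearly minimal size, the data are random in \cite{Da20,MZ22} and well dispersed in \cite{BELM20}. For deep ReLU networks, \cite{NMM21} needs one layer whose width is at least of order $n$. Bombari et al.~\cite{BAM22} reach widths of order $\sqrt n$, up to logarithms, for smooth activations, random data and fixed depth, and they count the parameters of a single layer.

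Closest to our work are Karhadkar et al.~\cite{KMTM24}. They show that most of \emph{all} binary activation patterns of a shallow network with about $n/d$ neurons give full rank on generic data. For $n\gg d$, however, almost none of these patterns is realizable. For realizable patterns and $d=1$ they obtain width $O(n\log n)$ by a coupon collector argument, and our lower bound uses the same effect. Finally, placing edges at samples was also proposed by Shin and Karniadakis \cite{SK20} as a remedy for dead neurons.

In Section \ref{sec:one} we consider one hidden layer and compute how much a single neuron contributes to the rank. In Section \ref{sec:general} we show that the contributions of all layers add up, and we establish the lower bounds. Section \ref{sec:training} derives the consequences for training, which concern the lazy regime only. All proofs are in Section \ref{sec:proofs}.

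\section{The simplest case: One hidden layer}\label{sec:one}

We first state the assumptions on the hull initialization that are used throughout the paper. All neurons draw independently, and the weight vector of a neuron is independent of its other choices. Given $N$, whose law is the same for all neurons, the indices are independent and uniform on $\{1,\dots,n\}$, and the coefficients are independently uniform on the simplex. The weight vectors of a layer have a common law that is invariant under $a\mapsto-a$ and that either has a Lebesgue density or is uniform on the unit sphere. This covers the scalings \textbf{He}, \textbf{ball} and \textbf{sphere} of \cite{St19}. The output vector $w$ is drawn independently from a law of the same kind, and $c=0$. We denote the resulting parameter by $\theta_0$. Norms are Euclidean, $\one:=(1,\dots,1)\in\R^n$, and $C$ denotes sufficiently large constants that depend only on $q$.

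\begin{definition}
Let $1\le s<n$. A data set is in \emph{$s$-general position} if any $s+1$ of its samples are affinely independent. For $s=d$ we simply say that it is in \emph{general position}.
\end{definition}

For $s=1$ this only means that the samples are distinct. Note that the definition allows arbitrarily tight clusters.

Let us now see what one neuron contributes. If it is pinned at $t$ and has weight vector $a$, we define $\Phi:\R^n\to\R^d$ by
\begin{equation}\label{phi}
 \Phi v:=\sum_{j:\,\ip a{x_j-x_t}>0}v_j\,(x_j-x_t),
\end{equation}
and otherwise we put $\Phi:=0$. For a pinned neuron, $\Phi^\top$ is the derivative of its outputs with respect to $a$ when the edge is rotated about $x_t$. This derivative does not depend on the convention at the kink. The next lemma is the basis of all our upper bounds on the size of the network.

\begin{lemma}\label{lem:neuron}
Let $D$ be in $s$-general position. Then for every subspace $V\subset\R^n$ we have
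\[
 \E\dim(V\cap\ker\Phi)\le\Bigl(1-q\,\frac sn\Bigl(1-\frac sn\Bigr)\Bigr)\dim V .
\]
\end{lemma}

Here one should think of $V$ as the space of residuals that the previous neurons cannot correct. No distances enter the bound, because the position of $x_t$ among the samples sorted along $a$ is uniformly distributed for every data set. Applying the lemma to one neuron after the other gives a first answer to \textbf{Q1}.

\begin{theorem}\label{thm:shallow}
Let $L=1$, $m:=m_1$, and let $D$ be in $s$-general position. Then $\theta_0$ has full rank on $D$ with probability at least $1-n\exp\bigl(-q\frac sn(1-\frac sn)m\bigr)$.
\end{theorem}

Thus, for $q>0$ and $d\le n/2$, independent neurons achieve the size of Baum's construction up to a logarithm. To control the conditioning as well, we say that $D$ is in \emph{$(s,\gamma)$-general position} if
\[
 \Bigl\|\sum_{j}v_jx_j\Bigr\|\ge\gamma\|v\|\qquad\text{for all $v\perp\one$ with at most $s+1$ non-zero entries.}
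\]

\begin{theorem}\label{thm:cond}
Let $L=1$, $m:=m_1$, $q>0$, and $w\sim\mathcal N(0,\frac2mI)$. Let $D$ be contained in the unit ball and in $(s,\gamma)$-general position, where $1\le s<n$ and $0<\gamma\le1$. If $k\ge1$ is an integer, $\e\in(0,1)$, and
\[
 m\ge C\bigl(k+\log(1/\e)\bigr)\,\frac{n^{1+1/k}}s,
\]
then with probability at least $1-\e$ all $J\in\J(\theta_0)$ satisfy $JJ^\top\succeq(\gamma/(nm))^{Ck}I$.
\end{theorem}

\begin{example}[Perturbed data]
Let $2\le d\le n$ and $x_j=\bar x_j+\varsigma\xi_j$. Here the $\bar x_j$ are arbitrary with $\|\bar x_j\|\le1/2$, the $\xi_j$ are independent and uniform on the unit ball, and $0<\varsigma\le1/2$. Put $s:=\lfloor d/2\rfloor$ and $\gamma:=\e\varsigma^2/(12n^{7/2})$. The unit vectors $v\perp\one$ with at most $s+1$ non-zero entries have a $\gamma/\sqrt n$-net of size at most $(3n^{5/2}/\gamma)^s$. For each net point, $\|\sum v_jx_j\|\le2\gamma$ has probability at most $(2\gamma\sqrt n/\varsigma)^d$. Hence $D$ is in $(s,\gamma)$-general position with probability at least $1-\e$.

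For fixed $k$ and $\e$, a width of order $n^{1+1/k}/d$ therefore gives a kernel whose inverse is polynomially bounded in $n/\varsigma$. For $k=\lceil\log n\rceil$, a width of order $n\log n/d$ gives a quasi-polynomial bound. In both cases the width does not depend on $\varsigma$.
\end{example}

\section{The general situation}\label{sec:general}

Our next goal is to answer \textbf{Q2}. There are two obstacles. First, Lemma \ref{lem:neuron} can only be applied to a deep layer if its input is still in $s$-general position, although the earlier layers have set many coordinates to zero. The following lemma shows that this loss does not accumulate with the depth.

\begin{lemma}\label{lem:position}
Consider a hull-initialized layer of width $m\ge8/q$ whose input is in $s$-general position. With probability at least $1-ne^{-qm/32}$, its output is in $s'$-general position, where $s':=\min\{s,\lfloor qm/8\rfloor\}$.
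\end{lemma}

Second, the directions provided by the earlier layers, whose number may be close to $n$, have to pass through all later layers. It turns out that logarithmically many neurons per layer are enough to transmit them. Given $K$ neurons of a layer, we define $\Gamma:\R^n\to\R^n$ by
\begin{equation}\label{gamma}
 (\Gamma u)_j:=\sum_i(u_j-u_{t_i}),
\end{equation}
where the sum runs over those of the $K$ neurons that are pinned and active at $j$, and $t_i$ is the index at which neuron $i$ is pinned. Note that $\Gamma$ is the Laplacian of a random directed graph on the samples.

\begin{lemma}\label{lem:carrier}
If the inputs of the layer are distinct and $K\ge2$, then with probability at least $1-2ne^{-qK/8}$ the vector $\Gamma u$ is constant only for constant $u$.
\end{lemma}

With these preparations we can state our main result.

\begin{theorem}\label{thm:main}
Let $q>0$, $\e\in(0,1)$, and let $D$ be in $s$-general position with $s\le n/2$. Assume that all widths are at least $K:=\lceil32q^{-1}\log(3nL/\e)\rceil$, and put
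\[
 s_1:=s,\qquad s_{l+1}:=\min\{s_l,\lfloor qm_l/8\rfloor\}.
\]
Then $\theta_0$ has full rank on $D$ with probability at least
\[
 1-\e-n\exp\Bigl(-\frac qn\Bigl(1-\frac sn\Bigr)\sum_{l=1}^L(m_l-K)\,s_l\Bigr).
\]
\end{theorem}

The following corollary spells this out for narrow networks.

\begin{corollary}\label{cor:narrow}
Let $q>0$, $\e\in(0,1)$, and let all layers have width $m\ge C\log(nL/\e)$. Then $\theta_0$ has full rank on $D$ with probability at least $1-\e$ in each of the following cases:
\begin{enumerate}
 \item The samples are distinct and $M\ge Cn\log(n/\e)$.
 \item $D$ is in general position, $m\le d\le n/2$, and the network has at least $Cn\log(n/\e)$ parameters.
\end{enumerate}
\end{corollary}

The size in \emph{ii)} is optimal up to the logarithm, as one sees by counting parameters. For layers wider than $d$, Theorem \ref{thm:main} credits each neuron with at most $d$ parameters, although it may have many more. The next result shows that neither this nor the logarithm is an artifact of our proof.

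\begin{theorem}\label{thm:lower}
Let $n\ge2(d+2)$, $R:=\lfloor n/(d+2)\rfloor$, and
\[
 p':=\E\Bigl(\frac{d+2}n\Bigr)^N,\qquad p:=p'-\frac{2q}n .
\]
For every architecture and every $\e>0$ there is a data set $D$ in general position such that
\begin{equation}\label{lower}
 P(\theta_0\text{ has full rank on }D)\le\frac1{R(1-p)^M}+n^2\sum_{l=1}^L2^{-m_l}+\e .
\end{equation}
Moreover, outside an event whose probability is at most the right-hand side of \eqref{lower} with $p'$ in place of $p$, there are $d+2$ samples on which every network sufficiently close to $\theta_0$ agrees with an affine function.
\end{theorem}

Since $p\le qd/n+((d+2)/n)^2$, the two theorems match including the constant.

\begin{corollary}\label{cor:sharp}
Fix a law of $N$ with $q>0$ and some $\eta\in(0,1)$. Let $n\to\infty$, and let $d$ and the architecture depend on $n$ in such a way that
\[
 d=n^{o(1)}\qquad\text{and}\qquad\frac{\min_lm_l}{d+\log(nL)}\to\infty .
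\]
Then, with the infimum taken over all data sets of $n$ samples in general position in $\R^d$,
\[
 \inf_DP(\theta_0\text{ has full rank on }D)\to
 \begin{cases}
 1&\text{if }M\ge(1+\eta)\,n\log n/(qd),\\
 0&\text{if }M\le(1-\eta)\,n\log n/(qd).
 \end{cases}
\]
\end{corollary}

By the last assertion of Theorem \ref{thm:lower}, asking only for \emph{one} matrix in $\J(\theta_0)$ of rank $n$ could at best replace $d$ by $d+2$ in this threshold.

\begin{remark}[The two variants]
For \textbf{hull\,$-5$} the threshold is $5n\log n/d$. For \textbf{hull\,$+5$} we have $p=((d+2)/n)^5$, and the first term in \eqref{lower} is at most $R^{-1/2}$ as long as $M\le\frac14(n/(d+2))^5\log R$. In the worst case it is therefore essential that some edges pass through single samples.
\end{remark}

Without looking at the data, no size is sufficient. The following simple observation covers zero, constant and random biases alike.

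\begin{proposition}\label{prop:indep}
Let $Q$ be any distribution on the parameters of any architecture, $n\ge d+2$, and $\e>0$. Then there is a data set in general position on which, with $Q$-probability at least $1-\e$, some backpropagation matrix has rank at most $d+1$.
\end{proposition}

The data sets behind Theorem \ref{thm:lower} consist of very tight clusters. Our last result of this section shows that on separated data all weights count, up to logarithms and the separation, even if the width is much larger than $d$.

\begin{theorem}\label{thm:sep}
Let $q>0$, $L\ge2$, and let all layers have width $m$. Assume that the weight vectors of the first layer have a rotation invariant law, and that $D$ consists of unit vectors with mutual distances at least $\delta>0$. Let $\e\in(0,1)$ and $\ell:=\log(3nL/\e)$. If
\[
 m\ge C\ell/\delta\qquad\text{and}\qquad(L-1)m^2\ge Cn\ell^2/\delta,
\]
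then $\theta_0$ has full rank on $D$ with probability at least $1-\e$.
\end{theorem}

The additional ingredient is that the first layer makes all small subsets of $D$ affinely independent. A related rank lifting result for one layer of data-independent neurons is proved in \cite{BRS26}.

\section{Consequences for training}\label{sec:training}

Let $y\in\R^n$ be a vector of labels and consider the loss $\frac12\|G(\theta)-y\|^2$. A \emph{gradient flow} is a locally absolutely continuous curve that satisfies, for almost all $t$,
\[
 \dot\theta(t)=-J_t^\top\bigl(G(\theta(t))-y\bigr)\qquad\text{for some }J_t\in\J(\theta(t)).
\]
Similarly, \emph{gradient descent} with step size $h$ is any iteration $\theta_{k+1}=\theta_k-hJ_k^\top(G(\theta_k)-y)$ with $J_k\in\J(\theta_k)$. In both cases all weights and biases are trained freely. The following theorem combines the usual argument for lazy training, see \cite{COB19}, with the chain rule for backpropagation, see \cite{BP21}.

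\begin{theorem}\label{thm:train}
Let $\theta_0$ be a parameter with full rank on $D$. Then there are $r,\mu>0$ such that for all $y$ with $\Delta:=\|G(\theta_0)-y\|\le\mu r$ the following statements hold:
\begin{enumerate}
 \item Every gradient flow from $\theta_0$ has length at most $r$ and satisfies $\|G(\theta(t))-y\|\le e^{-\mu^2t}\Delta$.
 \item For all $T,\e>0$ there is an $h_0>0$ such that gradient descent from $\theta_0$ with step size $h\le h_0$ satisfies $\|G(\theta_k)-y\|\le e^{-\mu^2kh}\Delta+\e$ for all $k\le T/h$.
\end{enumerate}
\end{theorem}

\begin{remark}[Arbitrary labels]
The restriction on $y$ is removed by the customary symmetrization and rescaling, cf.~\cite{COB19,BAM22}. Put two copies of the initial network side by side, with zero weights between them and with output vectors $w$ and $-w$. The resulting network has twice the width and output zero. It has full rank, since each of its Jacobians contains one of the first copy. For any $y$ and all sufficiently large $\alpha$, gradient flow on the labels $y/\alpha$ thus converges to zero loss, and multiplying the output layer by $\alpha$ gives a network that interpolates $y$. In this sense all sizes that we found sufficient for full rank are sufficient for training.
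\end{remark}

\begin{remark}[Number of steps]
The constants $r$ and $\mu$ depend on $D$ and $\theta_0$, and for deep networks we do not bound them. In the situation of Theorem \ref{thm:cond} more can be said. Suppose that only $c$ and the weight vectors of the pinned neurons are trained, with \eqref{hull} kept in force. For labels close enough to $G(\theta_0)$ no activation changes, so that this is a linear least squares problem. Its matrix $J_0$ satisfies
\begin{equation}\label{j0}
 J_0J_0^\top=\one\one^\top+\sum_iw_i^2\,\Phi_i^\top\Phi_i .
\end{equation}
We have $\|J_0\|^2\le n+4n\|w\|^2$, and the proof of Theorem \ref{thm:cond} bounds \eqref{j0} from below. With step size $\|J_0\|^{-2}$, the residual is therefore halved every $(1+\|w\|^2)(nm/\gamma)^{Ck}$ steps.
\end{remark}

\section{Proofs}\label{sec:proofs}

We repeatedly use the Chernoff bound $P(X\le\E X/2)\le e^{-\E X/8}$ for binomial $X$. Moreover, for every fixed $u\ne0$ a weight vector satisfies $\ip au\neq0$ almost surely, and both signs are equally likely.

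\subsection{Proofs for Section \ref{sec:one}}

Assume that the samples are distinct. We condition on a neuron being pinned and on the pair $\{a,-a\}$, and we number the samples so that $\ip a{x_1}>\dots>\ip a{x_n}$. Then $\Phi$ is uniformly distributed over the $2n$ maps
\begin{equation}\label{pm}
 \Phi_t^+v:=\sum_{j<t}v_j(x_j-x_t),\qquad\Phi_t^-v:=\sum_{j>t}v_j(x_j-x_t),\qquad t=1,\dots,n.
\end{equation}

\begin{proofof}{Lemma \ref{lem:neuron}}
Let $k:=\dim V$. Let $k'$ and $k''$ be the dimensions of the subspaces of $V$ that consist of the vectors supported on the last $s$ and on the first $s$ positions, respectively. By Gaussian elimination, $V$ has a basis $v^1,\dots,v^k$ whose first non-zero entries are at positions $p_1<\dots<p_k$. Exactly $k-k'$ of these positions are at most $n-s$.

Fix $t$ and let $v\ne0$ be in the span of the $v^i$ with $t-s\le p_i<t$. The first non-zero entry of $v$ is then at one of the positions $t-s,\dots,t-1$. Hence $\Phi_t^+v$ is a non-trivial combination of at most $s$ vectors $x_j-x_t$ with $j\neq t$, and so it is non-zero. This shows
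\[
 \rank\Phi_t^+|_V\ge\bigl|\{i:t-s\le p_i<t\}\bigr|.
\]
Every $p_i\le n-s$ is counted for $s$ values of $t$, and consequently $\sum_t\rank\Phi_t^+|_V\ge s(k-k')$.

For the same reason, $\Phi_t^+$ is injective on the vectors supported on the first $s$ positions whenever $t>s$. This gives $\sum_t\rank\Phi_t^+|_V\ge(n-s)k''$. Averaging the two bounds with weights $1-s/n$ and $s/n$, we find
\[
 \sum_{t=1}^n\rank\Phi_t^+|_V\ge s\Bigl(1-\frac sn\Bigr)(k-k'+k'').
\]
Reversing the order gives the same bound for $\Phi_t^-$ with $k'$ and $k''$ interchanged. The average rank of the $2n$ maps on $V$ is therefore at least $\frac sn(1-\frac sn)k$. Since the neuron is pinned with probability $q$, the assertion follows.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:shallow}}
For $L=1$ the backpropagation matrices depend affinely on the $\partial_{ij}$, so every $J\in\J(\theta_0)$ is such a matrix. The entries of $J^\top v$ that belong to $(a_i,b_i)$ form the vector $w_i\sum_j\partial_{ij}v_j(x_j,1)$. If neuron $i$ is pinned at $t$, then almost surely $z_{ij}=0$ only for $j=t$, and hence
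\begin{equation}\label{contract}
 \Phi_iv=\sum_j\partial_{ij}v_jx_j-x_t\sum_j\partial_{ij}v_j .
\end{equation}
Since almost surely all $w_i$ are non-zero, we obtain $\ker J^\top\subset\bigcap_i\ker\Phi_i$. By independence and Lemma \ref{lem:neuron}, the expected dimension of this intersection is at most $n(1-q\frac sn(1-\frac sn))^m$. Markov's inequality finishes the proof.
\end{proofof}

For the proof of Theorem \ref{thm:cond} we need two lemmas.

\begin{lemma}\label{lem:cover}
Let $D$ be in $(s,\gamma)$-general position, and let $I\subset\{1,\dots,n\}$ be a residue class modulo $s$. Then for all $v\perp\one$ we have
\[
 \sum_{t\in I}\bigl(\|\Phi_t^+v\|^2+\|\Phi_t^-v\|^2\bigr)\ge\zeta\|v\|^2,\qquad\text{where }\zeta:=\frac{\gamma^2}{48s^2}.
\]
\end{lemma}

\begin{proofof}{Lemma \ref{lem:cover}}
Put $S_t:=v_1+\dots+v_t$. Then $S_n=0$, $\|v\|^2\le4\sum_{t<n}S_t^2$, and
\[
 \Phi_{t+1}^+v-\Phi_t^+v=S_t(x_t-x_{t+1}).
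\]
For $t<t'\le t+s$ we can thus write $\Phi_{t'}^+v-\Phi_t^+v=\sum_{j=t}^{t'}\beta_jx_j$, where the partial sums of $\beta$ are $S_t,\dots,S_{t'-1},0$. It follows that
\[
 \sum_{j=t}^{t'-1}S_j^2\le s^2\|\beta\|^2\le s^2\gamma^{-2}\|\Phi_{t'}^+v-\Phi_t^+v\|^2 .
\]
We sum this over all consecutive elements $t<t'$ of $I\cup\{1,n\}$. Using $\Phi_1^+=0$, we obtain $\|v\|^2\le16s^2\gamma^{-2}\sum_{t\in I\cup\{n\}}\|\Phi_t^+v\|^2$. Finally, for any $t\in I$ we have $\Phi_n^+v=\sum_jv_jx_j=\Phi_t^+v+\Phi_t^-v$, and hence $\|\Phi_n^+v\|^2\le2\|\Phi_t^+v\|^2+2\|\Phi_t^-v\|^2$.
\end{proofof}

\begin{lemma}\label{lem:combine}
Let $A,B$ be positive semi-definite, $\|B\|\le\kappa$, and $0<\lambda,\tau\le\kappa$. Let $V$ be spanned by the eigenvectors of $A$ with eigenvalues below $\lambda$. If $\ip{Bv}v\ge\tau\|v\|^2$ on a subspace $V'\subset V$, then $A+B$ has at most $\dim V-\dim V'$ eigenvalues below $\lambda\tau/(4\kappa)$.
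\end{lemma}

\begin{proofof}{Lemma \ref{lem:combine}}
Let $v=v'+u$ with $v'\in V'$ and $u\in V^\perp$. Then $\ip{Av}v\ge\lambda\|u\|^2$ and $\ip{Bv}v\ge\frac\tau2\|v'\|^2-\kappa\|u\|^2$. Consequently,
\[
 \ip{(A+B)v}v\ge\ip{Av}v+\frac\lambda{2\kappa}\ip{Bv}v\ge\frac\lambda2\|u\|^2+\frac{\lambda\tau}{4\kappa}\|v'\|^2\ge\frac{\lambda\tau}{4\kappa}\|v\|^2 ,
\]
and the min-max principle gives the assertion.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:cond}}
Put $B_i:=\Phi_i^\top\Phi_i$ if $w_i^2\ge1/(2m)$, which happens with probability at least $1/2$, and $B_i:=0$ otherwise. We have $\|B_i\|\le4n$. Let
\[
 \kappa:=4nm,\qquad\tau:=\frac{\zeta^2}{4\kappa},\qquad\rho:=\frac\tau{4\kappa},\qquad m':=\Bigl\lceil\frac{16n^{1+1/k}}{qs}\Bigr\rceil ,
\]
and split the neurons into batches of size $m'$, ignoring the remainder.

We first consider one batch and a fixed subspace $V\subset\one^\perp$ of dimension $\nu\ge1$. In this step all $B_i$ are viewed as quadratic forms on $V$. We call the batch \emph{successful} if the sum of its $B_i$ has at most $\nu n^{-1/k}$ eigenvalues below $\tau$. To estimate the probability of success we use a log-determinant potential, as is common for linear bandits \cite{APS11}. For positive definite $A$ on $V$, the function
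\[
 \varphi_A(B):=\log\det(A+B)-\log\det A
\]
is monotone and subadditive on positive semi-definite $B$. Applying Lemma \ref{lem:cover} to each of the $s$ residue classes, and recalling \eqref{pm}, we find
\begin{equation}\label{gain}
 \E\varphi_A(B_i)\ge\frac q2\cdot\frac s{2n}\,\log\det(I+\zeta A^{-1}).
\end{equation}
Now start with $A=\tau I$ and add the $B_i$ of the batch one at a time. If the batch is not successful, then before each step $A$ has more than $\nu n^{-1/k}$ eigenvalues below $2\tau$. Whenever the latter holds, the log-determinant in \eqref{gain} is at least $\nu n^{-1/k}\log(1+\zeta/(2\tau))$. On the other hand, since $\kappa/\tau=(\zeta/(2\tau))^2$, the total increase of $\log\det A$ is at most $\nu\log(1+\kappa/\tau)\le2\nu\log(1+\zeta/(2\tau))$. Taking expectations yields
\[
 m'\cdot\frac{qs}{4n^{1+1/k}}\cdot P(\text{no success})\le2 ,
\]
so the batch is successful with probability at least $1/2$. For $\nu=0$ it is always successful.

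Next we view the $B_i$ as forms on $\one^\perp$ and reveal the batches in turn. After $u$ successes, we test the next batch on the span $V$ of the eigenvectors of the current sum with eigenvalues below $\rho^u$. Adding batches never decreases eigenvalues. By Lemma \ref{lem:combine} and induction we therefore have $\dim V\le(n-1)n^{-u/k}$, and after $k$ successes $\sum_iB_i\succeq\rho^kI$ on $\one^\perp$. There are at least $4k+16\log(1/\e)$ batches, so the Chernoff bound gives $k$ successes with probability at least $1-\e$.

On this event, Lemma \ref{lem:combine} with $A=\one\one^\top$ and $\lambda=1$ shows $\one\one^\top+\sum_iB_i\succeq\rho^k(4\kappa)^{-1}I$ on $\R^n$. By \eqref{contract}, \eqref{j0} and $\|x_t\|\le1$ we conclude that
\[
 JJ^\top\succeq\frac12J_0J_0^\top\succeq\frac1{4m}\Bigl(\one\one^\top+\sum_iB_i\Bigr)\succeq\frac{\rho^k}{16m\kappa}I .
\]
Since $\rho=(\gamma^2/(768s^2nm))^2$, this is the assertion.
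\end{proofof}

\subsection{Proofs for Section \ref{sec:general}}

In the proofs of the two lemmas, $x_1,\dots,x_n$ denote the inputs of the layer under consideration. From now on, $\Phi_i$ is always formed as in \eqref{phi} from the inputs of the layer of neuron $i$.

\begin{proofof}{Lemma \ref{lem:position}}
A neuron is pinned and active at a given $j$ with probability $q(1-1/n)/2\ge q/4$. With probability at least $1-ne^{-qm/32}$, at least $s'$ pinned neurons are therefore active at each sample. Assume that this holds. Fix a set $S$ of $s'+1$ indices, and let $V_S$ be the $s'$-dimensional space of all $v\perp\one$ supported on $S$.

Let $0\neq v\in V_S$, and let neuron $i$ be pinned at $t$ and active at some $j$ with $v_j\ne0$. We claim that $\Phi_iv\ne0$. Indeed, if the neuron is active on all of $S$, then $\Phi_iv=\sum_jv_jx_j\ne0$. Otherwise $\Phi_iv$ is a non-trivial combination of at most $s'$ vectors $x_j-x_t$ with $j\ne t$, which is non-zero as well. Hence every non-zero $v\in V_S$ satisfies $\Phi_iv\ne0$ for at least $s'$ neurons.

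We now keep the maps $\Phi_i$ fixed and regard the $a_i$ as variables. Suppose that we have chosen fewer than $s'$ neurons and vectors $a_i$ such that the functionals $v\mapsto\ip{a_i}{\Phi_iv}$ are linearly independent on $V_S$. These functionals have a common zero $v\ne0$. Some unused neuron has $\Phi_iv\ne0$, and we can add it with $a_i:=\Phi_iv$. Consequently, there are $s'$ neurons for which the determinant of the functionals is a non-zero polynomial in the $a_i$. This polynomial is linear in each $a_i$.

Only finitely many maps $\Phi_i$, and hence finitely many such polynomials, can occur. Almost surely none of them vanishes at the drawn weights. For weights on the sphere this follows from the homogeneity in each $a_i$. At the drawn weights we have $\ip{a_i}{\Phi_iv}=\sum_jv_j\relu{z_{ij}}$, and so the outputs indexed by $S$ are affinely independent.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:carrier}}
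For a neuron pinned at $t$, let $U$ consist of $t$ and all $j$ at which the neuron is active. For at least one of the two signs of its weight vector we have $|U|\ge n/2$. Hence, except with probability $(1-q/2)^{\lfloor K/2\rfloor}\le e^{-qK/8}$, one of the first $\lfloor K/2\rfloor$ neurons is pinned and has $|U|\ge n/2$. Fix its $t$ and $U$. For $j\notin U$, each remaining neuron is pinned at an element of $U$ and active at $j$ with probability at least $q/4$. Except with probability $ne^{-qK/8}$, such a neuron exists for every $j\notin U$.

Draw an arrow from $j$ to $t_i$ for each term of \eqref{gamma}. We have just seen that $t$ can be reached from every $j$. Now let $\Gamma u=\beta\one$. Evaluating at a maximizer and at a minimizer of $u$ gives $\beta\ge0$ and $\beta\le0$, so $\Gamma u=0$. Every arrow from a maximizer then leads to a maximizer, and thus $t$ is a maximizer. Likewise $t$ is a minimizer, and $u$ is constant.
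\end{proofof}

The idea for Theorem \ref{thm:main} is that, once the activation pattern is frozen, the rank at the random weights is at least the rank at any other weights, even at weights that do not produce this pattern. Genericity arguments of this type are used in \cite{SC16,KMTM24}. Reserving a few neurons to pass on information is familiar from constructions such as \cite{YSJ19}.

We draw auxiliary independent standard normal vectors $w^l\in\R^{m_l}$ for $1\le l<L$ and put $w^L:=w$. A \emph{pattern} $\sigma$ assigns a value $\sigma_{ij}\in\{0,1\}$ to each neuron and each sample. In the associated \emph{frozen network}, $\relu{z_{ij}}$ is replaced by $\sigma_{ij}z_{ij}$, and the biases are functions of the weights through \eqref{hull}, with the indices and coefficients held fixed. Its pre-activations $z_{ij}^\sigma$ are polynomials in the weights. So is
\[
 F_l^\sigma:=\bigl(\ip{w^l}{x_j^l}+c\bigr)_{j=1}^n ,
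\]
which we view as a function of the weights of the first $l$ layers, of $w^l$, and of $c$. For the \emph{realized} pattern, in which $\sigma_{ij}=1$ exactly if $z_{ij}>0$ at $\theta_0$, the frozen and the true network agree at the drawn weights. Let $T_l$ be the image of the differential $DF_l^\sigma$ for this pattern and these weights, and let $T_0:=\R\one$. Note that $\one\in T_l$.

\begin{lemma}\label{lem:generic}
Almost surely, the following statements hold for the realized pattern $\sigma$:
\begin{enumerate}
 \item For all $l\geq 1$, $\dim T_l$ is the maximal rank of $DF_l^\sigma$ over all arguments.
 \item For all $J\in\J(\theta_0)$ we have $T_L\subset\im J$.
\end{enumerate}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:generic}}
We condition on all indices and coefficients, and first assume that all weight vectors have densities. The $z_{ij}^\sigma$ and the minors of the $DF_l^\sigma$, for all patterns $\sigma$, form a finite family of polynomials in the weights. Almost surely, no non-zero member of this family vanishes at the drawn weights. This gives \emph{i)}, and it shows that
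\begin{equation}\label{ident}
 \text{every $z_{ij}^\sigma$ that vanishes at the drawn weights vanishes identically.}
\end{equation}

If some weight vectors are uniform on a sphere, we multiply the incoming weights of each hidden neuron by an independent uniform factor from $[1,2]$. We divide its outgoing weights, including its entry of $w^l$, by the same factor, and we multiply $w$ by a further such factor. The new weights have a joint density. For every pattern, this transformation multiplies the pre-activations by positive numbers and preserves the ranks of the $DF_l^\sigma$. Hence \emph{i)} and \eqref{ident} hold in this case, too.

For \emph{ii)}, fix a direction in the arguments of $F_L^\sigma$. We extend it to a direction $\dot\theta$ in the full parameter space by differentiating the biases of the frozen network. For a backpropagation matrix $J$, the vector $J\dot\theta$ and the directional derivative of $F_L^\sigma$ are computed by the same recursion over the layers. The only difference is that the first multiplies $\dot z_{ij}$ by $\partial_{ij}$ and the second by $\sigma_{ij}$. If $z_{ij}\ne0$, these factors agree. If $z_{ij}=0$, then $\dot z_{ij}=0$ by \eqref{ident} and induction. So the two vectors are equal. Since $\dot\theta$ does not depend on $J$, the equality extends to the convex hull $\J(\theta_0)$.
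\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Let $\Gamma_l$ be the map \eqref{gamma} formed from the first $K$ neurons of layer $l$. Our first goal is to show that almost surely
\begin{equation}\label{step}
 \dim T_l\ge\dim\Bigl(\R\one+\Gamma_lT_{l-1}+\sum_{i>K}\im\Phi_i^\top\Bigr),
\end{equation}
where $i$ runs over the remaining neurons of layer $l$.

To this end, we keep the realized pattern and evaluate $DF_l^\sigma$ at a special argument. The weights of the first $l-1$ layers keep their drawn values. The pinned neurons among the first $K$ neurons of layer $l$ all receive the weight vector $w^{l-1}$, where $w^0:=0$. All other neurons of layer $l$ receive the weight vector $0$, and all entries of $w^l$ are set to $1$.

For $l\ge2$, this substitution gives
\[
 F_l^\sigma=\Gamma_lF_{l-1}^\sigma+c\one
\]
identically in the earlier weights, $w^{l-1}$ and $c$. The image of $DF_l^\sigma$ at the special argument therefore contains $\R\one+\Gamma_lT_{l-1}$. For $l=1$ this is also true, since $\Gamma_1T_0=\{0\}$. Moreover, the partial derivative with respect to the weight vector of a pinned neuron $i>K$ is $\Phi_i^\top$. Now \eqref{step} follows from part \emph{i)} of Lemma \ref{lem:generic}.

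Let $E_l$ be the event that for all $l'\le l$ the input of layer $l'$ is in $s_{l'}$-general position and $\Gamma_{l'}$ has the property of Lemma \ref{lem:carrier}. We have $m_l\ge K\ge8/q$, and hence $s_l\ge1$ for all $l$. Lemmas \ref{lem:position} and \ref{lem:carrier} give
\[
 1-P(E_L)\le3nLe^{-qK/32}\le\e .
\]
Put $k_l:=n-\dim T_l$. We condition on the first $l-1$ layers, on $w^{l-1}$, and on the first $K$ neurons of layer $l$. This determines $E_l$ and the space $V:=(\R\one+\Gamma_lT_{l-1})^\perp$. On $E_l$, the map $\Gamma_l$ induces an injective map of $\R^n/\R\one$ into itself, and thus $\dim V=k_{l-1}$. By \eqref{step} we have $k_l\le\dim(V\cap\bigcap_{i>K}\ker\Phi_i)$. The random choices of the neurons $i>K$ are independent of the conditioning and of each other. Applying Lemma \ref{lem:neuron} to each of them, and using $s_l\le s$ and $E_l\subset E_{l-1}$, we obtain
\[
 \E\bigl[k_l1_{E_l}\bigr]\le\exp\Bigl(-\frac qn\Bigl(1-\frac sn\Bigr)(m_l-K)s_l\Bigr)\,\E\bigl[k_{l-1}1_{E_{l-1}}\bigr].
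\]
We iterate this, starting from $k_0<n$, and use $P(E_L\cap\{k_L\ge1\})\le\E[k_L1_{E_L}]$. Finally, $k_L=0$ implies full rank by part \emph{ii)} of Lemma \ref{lem:generic}.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:narrow}}
We apply Theorem \ref{thm:main} with $\e/2$. For large $C$ we have $m-K\ge m/2$. In case \emph{i)} we take $s=1$, and the exponent is at most $-qM/(4n)$. In case \emph{ii)} we have $s_1=d$ and $s_l\ge qm/16$ for $l\ge2$, so the exponent is at most $-q^2(md+(L-1)m^2)/(64n)$. It remains to note that the network has at most $4(md+(L-1)m^2)$ parameters.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:lower}}
We split the indices into groups $S_1,\dots,S_R$ of size $d+2$ and a possibly empty remainder $S_0$. Let $\bar D$ be a data set in which two samples coincide exactly if they belong to the same group. We use the same weights, indices and coefficients for all data sets. A neuron is called \emph{foreign} to a group if not all of its indices lie in this group.

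Consider $\bar D$ first. Two distinct inputs of a layer almost surely have distinct pre-activations. Since $\relu z-\relu{-z}=z$, each neuron gives them distinct outputs with probability at least $1/2$. Except with probability $n^2\sum_l2^{-m_l}$, different groups thus have different inputs in all layers. In this case, the point $x_i^\star$ of a neuron foreign to $S_r$ almost surely differs from the input of $S_r$. Indeed, their difference is an affine function of the coefficients that does not vanish at some vertex of the simplex. Hence the pre-activation of this neuron on $S_r$ is almost surely non-zero.

The pre-activations depend continuously on the data, and $\bar D$ is a limit of data sets in general position. By Fatou's lemma there is thus a $D$ in general position for which the following event $E$ has probability at least $1-n^2\sum_l2^{-m_l}-\e$: for every $r\ge1$, the pre-activations of each neuron foreign to $S_r$ are either all positive or all negative on $S_r$. We fix this $D$.

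We say that a neuron \emph{hits} $S_r$ in two cases. In the first, $N\ge2$ and the neuron is not foreign to $S_r$. In the second, it is pinned at an element of $S_r$ that is neither first nor last when the inputs indexed by $S_r$ are sorted along its weight vector, with ties broken by the index. Given its weight vector and all earlier neurons, a neuron hits $S_r$ with probability exactly $p$, and it hits at most one group. Let $Z$ be the number of groups $S_1,\dots,S_R$ that are never hit. Then $\E Z=R(1-p)^M$, and $(1-2p)^M\le(1-p)^{2M}$ gives $\operatorname{Var}Z\le\E Z$. By Chebyshev's inequality, $P(Z=0)\le1/\E Z$.

Assume that $E$ occurs and that $S_r$ is never hit. The pre-activations of each neuron on $S_r$ are then all non-negative or all non-positive, so we can choose $\partial_{ij}\in\{0,1\}$ independently of $j\in S_r$. For this choice, the activations and the $j$-th row of the backpropagation matrix are affine functions of $x_j$ for $j\in S_r$. These $d+2$ rows are linearly dependent, which proves \eqref{lower}.

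For the last assertion, we count instead the groups to which all neurons are foreign. The same computation applies with $p'$ in place of $p$. On $E$, each neuron has a constant strict sign on such a group, and this persists for all parameters near $\theta_0$.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:sharp}}
For the first case we apply Theorem \ref{thm:main} with $s=d$ and $\e=1/n$. Then $K=o(\min_lm_l)$, and eventually $s_l=d$ for all $l$. The probability of failure is at most $1/n+n\exp(-(1-o(1))qdM/n)\to0$. For the second case we apply Theorem \ref{thm:lower} with $\e=1/n$. We have $p=(1+o(1))qd/n$ and $R=n^{1-o(1)}$, and hence $R(1-p)^M\ge n^{\eta-o(1)}$. The assumption on the widths gives $n^2\sum_l2^{-m_l}\to0$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:indep}}
For fixed $\theta$, all pre-activations are piecewise affine functions of the input with finitely many pieces. Their signs, taken in $\{-1,0,1\}$, are thus locally constant outside a Lebesgue null set. By Fubini's theorem there is an $x\in\R^d$ at which they are locally constant for $Q$-almost all $\theta$. On a sufficiently small ball around $x$ they are then constant with $Q$-probability at least $1-\e$. We choose $D$ in general position inside this ball and use the derivative $0$ at the kink. As in the proof of Theorem \ref{thm:lower}, the rows of the Jacobian are then affine functions of $x_j$.
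\end{proofof}

For Theorem \ref{thm:sep} we need one more lemma.

\begin{lemma}\label{lem:sep}
Let $D$ consist of unit vectors with mutual distances at least $\delta$, and let $a$ be standard normal. For every index $t$ and every non-zero $v\perp\one$, the sum $f(a):=\sum_jv_j\relu{\ip a{x_j-x_t}}$ is non-zero with probability at least $\delta/126$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:sep}}
The set $S:=\{j\ne t:v_j\ne0\}$ is non-empty. For $j\in S$ put $u_j:=(x_j-x_t)/\|x_j-x_t\|$ and $Z_j:=(\ip g{u_j},\ip{g'}{u_j})\in\R^2$, where $g,g'$ are independent copies of $a$.

For distinct $j,k\in S$, let $\vartheta$ be the angle between $u_j$ and $u_k$. The points $x_t,x_j,x_k$ lie on a circle of radius at most $1$, so the law of sines gives $\sin\vartheta\ge\delta/2$. The components of $Z_k$ along and across $Z_j$ are $U:=\|Z_j\|\cos\vartheta+X\sin\vartheta$ and $Y\sin\vartheta$, where $X,Y,Z_j$ are independent and standard normal. In particular, $\E U^2\le2$. For $0<\alpha\le1$, the angle $\alpha_{jk}$ between the lines $\R Z_j$ and $\R Z_k$ therefore satisfies
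\[
 P(\alpha_{jk}\le\alpha)=P\bigl(|Y|\sin\vartheta\le|U|\tan\alpha\bigr)\le\sqrt{2/\pi}\cdot\frac{4\alpha}\delta\,\E|U|\le\frac{5\alpha}\delta .
\]
Let $\alpha_j:=\min_{k\ne j}\alpha_{jk}$, with $\alpha_j:=\pi$ if $|S|=1$. A union bound with $\alpha=\delta/(10|S|)$ gives $\E\alpha_j\ge\delta/(20|S|)$.

Now consider the function $\phi\mapsto f(g\cos\phi+g'\sin\phi)$ on the circle. Each $j\in S$ produces two antipodal kinks, and almost surely all these kinks are distinct. Between consecutive kinks the function is a linear combination of $\cos\phi$ and $\sin\phi$, so it either vanishes identically or has finitely many zeros there. It cannot vanish identically on both sides of a kink. Both arcs adjacent to a kink of $j$ have length at least $\alpha_j$, and each arc is adjacent to two kinks. The function is thus non-zero on a set of measure at least $\sum_j\alpha_j$. Since $g\cos\phi+g'\sin\phi$ is standard normal for every $\phi$, we conclude that $2\pi P(f(a)\ne0)\ge\delta/20$.
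\end{proofof}

\begin{proofof}{Theorem \ref{thm:sep}}
The event in Lemma \ref{lem:sep} depends only on the direction of $a$, so the lemma applies to the pinned neurons of the first layer. Put $p:=q\delta/126$ and
\[
 s:=\min\bigl\{\lfloor n/2\rfloor,\lfloor pm/(32\ell)\rfloor\bigr\}\ge1 .
\]
Fix a set of $s+1$ indices and reveal the neurons of the first layer in turn. Consider the space of all $v\perp\one$ that are supported on this set and orthogonal to the outputs revealed so far. Its dimension is initially $s$, and as long as it is positive, it drops in each step with probability at least $p$. It thus fails to reach $0$ with probability at most $e^{-pm/8}$. There are at most $n^{2s}\le e^{pm/16}$ index sets. Hence the output of the first layer is in $s$-general position except with probability $e^{-pm/16}\le\e/3$.

Conditionally on the first layer, we apply Theorem \ref{thm:main} with $\e/3$ to the remaining $L-1$ layers. For large $C$ we have $K\le m/2$ and $s_l=s$, and the exponent is at most $-q(L-1)ms/(4n)$. This is at most $-\ell$ by the first assumption if $s=\lfloor n/2\rfloor$, and by the second assumption otherwise. Since $ne^{-\ell}\le\e/3$, the remaining layers have full rank with overall probability at least $1-\e$. Their Jacobians are submatrices of those of the whole network, which therefore has full rank as well.
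\end{proofof}

\subsection{Proofs for Section \ref{sec:training}}

\begin{proofof}{Theorem \ref{thm:train}}
A backpropagation matrix depends continuously on $\theta$ and the $\partial_{ij}$, and non-zero pre-activations keep their sign locally. Hence $\J$ is locally bounded and upper semi-continuous with compact convex values. Consequently, there are $r,\mu>0$ such that $\|J^\top u\|\ge\mu\|u\|$ for all $u\in\R^n$, all $\|\theta-\theta_0\|\le2r$, and all $J\in\J(\theta)$.

\emph{i).} Along a gradient flow all pre-activations are locally absolutely continuous, and so $\dot z_{ij}=0$ almost everywhere on $\{z_{ij}=0\}$. For almost all $t$, the derivative of $\relu{z_{ij}}$ is thus $\partial_{ij}\dot z_{ij}$ for every admissible $\partial_{ij}$. The residual $u:=G(\theta)-y$ therefore satisfies $\dot u=J\dot\theta$ for all $J\in\J(\theta)$. Taking $J=J_t$ gives $\ip u{\dot u}=-\|\dot\theta\|^2$. As long as $u\ne0$ and $\|\theta-\theta_0\|\le2r$, we obtain
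\[
 \frac d{dt}\|u\|\le-\mu\|\dot\theta\|\le-\mu^2\|u\| .
\]
The first inequality bounds the length of the curve by $\Delta/\mu\le r$, so the curve never leaves the ball. The second gives the exponential decay. Once $u=0$, the curve is constant.

\emph{ii).} Otherwise there is a sequence of counterexamples with $h\to0$. We interpolate their iterates linearly on $[0,T]$ and stop each polygon when it reaches distance $2r$ from $\theta_0$. The stopped polygons are uniformly Lipschitz. Along a subsequence they converge uniformly, and their stopping times converge. A uniform limit of such Euler polygons solves the differential inclusion if the right-hand side is upper semi-continuous with compact convex values, see \cite[Section 1.4, Theorem 1]{AC84}. Up to the limiting stopping time, the limit is thus a gradient flow, and by \emph{i)} it stays within distance $r$ of $\theta_0$. Hence the polygons are eventually not stopped. Now the bound in \emph{i)} and the continuity of $G$ contradict the choice of the sequence.
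\end{proofof}

\end{document}
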